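\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{n-1}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Random Quadratic Form and Random Hyperplanes:\\ A Short Proof of Synchronization}
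\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Engel and Shalova proved that each trajectory of the Random Quadratic Form is a Brownian motion on the sphere, while trajectories sharing the same noise gather at two opposite random poles. We give a short proof of their theorem. The angle between two points is proportional to the probability that a random hyperplane separates them. The flow maps hyperplanes to hyperplanes and is isotropic, so the angle is a bounded martingale. It therefore converges, and it can only come to rest at $0$ or $\pi$. The argument also gives the exact rate of synchronization and the law of the final clusters.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $n\ge2$ and let $B_t$ be an $n\times n$ matrix of independent standard Brownian motions. The Random Quadratic Form (RQF) of Engel and Shalova \cite{ES26} is the equation
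\begin{equation}\label{eq:rqf}
\rmd X_t=-P_{X_t}\,\partial Q_t\,X_t,\qquad P_x=I-xx^T,\qquad Q_t=\tfrac1{\sqrt2}(B_t+B_t^T),
\end{equation}
on the unit sphere $\Sph$, where $\partial$ denotes the Stratonovich differential. It models a token passing through the randomly initialized linear layers of a deep transformer. All tokens see the same layers, so one is interested in several solutions driven by one realization of $Q$. The main theorem of \cite{ES26} says that such solutions synchronize up to a sign. Our aim is to derive this theorem from the symmetry of the model, with very little calculation.

Throughout, $\dist$ is the geodesic distance on $\Sph$, that is, the angle in $[0,\pi]$. We write $\bar\rho$ for the uniform probability measure and $\Delta$ for the Laplace--Beltrami operator.

\subsection{Motivation: role of hyperplanes}

For a fixed symmetric matrix $M$, the solution of $\dot x=-P_xMx$ is the direction of the vector $e^{-tM}x_0$. In the same way, the solution of \eqref{eq:rqf} started at $x$ is the direction of $G_tx$, for a random matrix $G_t$ that does not depend on $x$.

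A hyperplane with normal $u$ separates $G_tx$ from $G_ty$ exactly when the hyperplane with normal $G_t^Tu$ separates $x$ from $y$. If $u$ is uniform, then so is the direction of $G_t^Tu$, after averaging over the noise. Since the probability of separation is the angle divided by $\pi$, \emph{the RQF preserves angles in expectation}. This observation is the core of the proof.

\subsection{Related work}

\paragraph{Synchronization by noise.}
The proof in \cite{ES26} converts \eqref{eq:rqf} to It\^o form in coordinates and computes the drift and the variance of the scalar product $Z_t$ of two solutions. It then identifies $Z_t$ in law with a scalar diffusion and applies Feller's boundary test, in the spirit of \cite{CGS16}. The weights of the two poles come from a theorem of Le Jan \cite{LJ87}, and the one-point motion is treated by a separate Fokker--Planck calculation. The scale function found in \cite{ES26} is an arcsine, so the martingale property of the angle is implicit there, as an outcome of the calculation. Here it comes first. As a result we need no drift calculation for the two-point motion, no auxiliary diffusion and no boundary test.

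Shalova \cite{Sha26} adds a random bias and obtains rates in expectation from Lyapunov functions of $Z_t$. Our passage from pairs of points to the attractor follows the standard route used there, which goes back to Baxendale \cite{Bax91}. Koubbi, Geshkovski and Rigollet \cite{KGR26} study a scalar limit equation for random attention through an angular variable and find exit probabilities that are affine in the angle. For isotropic flows on spheres in general, see \cite{Bax86,Rai99}.

\paragraph{Products of random matrices.}
The correspondence between linear equations and flows on the sphere is classical \cite[Chapter~6]{Arn98}. Through it, alignment of directions can also be deduced from the contraction theorems for random matrix products \cite{Fur63,BL85}, or from the Lyapunov exponents of isotropic matrix diffusions \cite{New86,NRW86}. We use none of these results. Our martingale is, however, an instance of Furstenberg's: it is the mass that the image of $\bar\rho$ under $G_t^T$ gives to the set of normals of separating hyperplanes.

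\paragraph{Integral geometry.}
The expression of an angle as a probability of separation is the spherical Crofton formula, familiar from the rounding scheme of Goemans and Williamson \cite{GW95}. Invariance of expected angles under random linear maps is known in stochastic geometry, see \cite{GKZ19} for Gaussian images of cones and \cite{GKZ20} for rotation-invariant polytopes. Our contribution is to notice that the simplest identity of this kind yields synchronization.

\subsection{Main results}

We prove the following result, which combines Theorems 1.4, 4.3 and 4.8 of \cite{ES26}. Detailed statements are given in Theorems \ref{th:one} and \ref{th:two}.

\begin{theorem}[Engel--Shalova]\label{th:main}
Let $X_t$ and $Y_t$ solve \eqref{eq:rqf} with the same noise. Then
\begin{itemize}
\item each of them is a Brownian motion on $\Sph$, and its law tends to $\bar\rho$;
\item almost surely, either $\dist(X_t,Y_t)\to0$ or $\dist(X_t,-Y_t)\to0$;
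\item the sample measure of the flow is $\frac12\delta_{a(\omega)}+\frac12\delta_{-a(\omega)}$, for a random point $a$ determined by the past.
\end{itemize}
\end{theorem}

Initial conditions may be random if they are independent of $(B_t)_{t\ge0}$. Conditioning on them reduces this case to that of deterministic ones.

Section \ref{sec:rds} defines the objects in the third statement. Section \ref{sec:main} contains the whole proof. Section \ref{sec:disc} records two by-products.

\section{Background on Random Dynamical Systems}\label{sec:rds}

We realize $B$ on the two-sided Wiener space $(\Omega,\calF,\bbP)$, with the measure-preserving shifts $\theta_t\omega=\omega(t+\cdot)-\omega(t)$. Like any Stratonovich equation with smooth coefficients on a compact manifold, \eqref{eq:rqf} has a unique solution $\varphi(t,\omega,x)$ starting from $x$, which can be chosen continuous in $(t,x)$ and such that
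\begin{equation}\label{eq:cocycle}
\varphi(t+s,\omega,\cdot)=\varphi(t,\theta_s\omega,\cdot)\circ\varphi(s,\omega,\cdot),
\end{equation}
see \cite[Theorem 2.3.42]{Arn98}. The \emph{past} $\calF_{-\infty}^0$ is the $\sigma$-algebra generated by the null sets and the maps $\varphi(t,\theta_{-s}\omega,\cdot)$ with $0\le t\le s$. It is independent of $(B_t)_{t\ge0}$.

Theorem \ref{th:one} will show that $\bar\rho$ is the only stationary law. The \emph{sample measure} is then the almost sure weak limit
\begin{equation}\label{eq:sample}
\mu_\omega=\lim_{t\to\infty}\mu^t_\omega,\qquad \mu^t_\omega:=\varphi(t,\theta_{-t}\omega,\cdot)_*\bar\rho,
\end{equation}
see \cite[Theorem 4.2.9]{KS12}. The limit exists because, for every continuous $f$, stationarity and \eqref{eq:cocycle} make $t\mapsto\int f\,\rmd\mu^t_\omega$ a bounded martingale. By construction $\mu_\omega$ is $\calF_{-\infty}^0$-measurable. Letting $s\to\infty$ in $\varphi(t,\omega,\cdot)_*\mu^s_\omega=\mu^{s+t}_{\theta_t\omega}$ gives, almost surely for all $t$,
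\begin{equation}\label{eq:inv}
\varphi(t,\omega,\cdot)_*\mu_\omega=\mu_{\theta_t\omega}.
\end{equation}

\begin{definition}[Point attractors]
Let $A$ be a random compact set such that $\varphi(t,\omega,A(\omega))=A(\theta_t\omega)$ for $t\ge0$. It is a \emph{forward point attractor} if, for each $x\in\Sph$, we have $\dist(\varphi(t,\omega,x),A(\theta_t\omega))\to0$ almost surely. It is a \emph{weak point attractor} if this convergence holds in probability.
\end{definition}

\section{Main Results}\label{sec:main}

The noise has two properties that we will use, both immediate from its definition. First, $RQR^T$ has the same law as $Q$ for every orthogonal matrix $R$. Second,
\begin{equation}\label{eq:cov}
\rmd[Q^{ij},Q^{kl}]_t=(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})\,\rmd t.
\end{equation}

\begin{lemma}[Linear flow]\label{lem:lin}
Let $G_t$ solve $\rmd G_t=-\partial Q_t\,G_t$ with $G_0=I$. Then $RG_tR^T$ has the same law as $G_t$ for every orthogonal $R$. Almost surely, for all $t\ge0$, the matrix $G_t$ is invertible and
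\[
\varphi(t,\omega,x)=\frac{G_tx}{|G_tx|}\qquad\text{for all }x\in\Sph.
\]
\end{lemma}

\begin{proof}
The process $RG_tR^T$ solves the same equation with $RQR^T$ in place of $Q$, which gives the first claim. If $\rmd H_t=H_t\,\partial Q_t$ and $H_0=I$, then $\rmd(H_tG_t)=0$, so $G_t$ is invertible. The derivative of $v\mapsto v/|v|$ is $|v|^{-1}P_{v/|v|}$, so $G_tx/|G_tx|$ solves \eqref{eq:rqf} by the chain rule. Uniqueness and continuity in $(t,x)$ give the formula.
\end{proof}

\subsection{Invariant measure}

\begin{theorem}[One-point motion]\label{th:one}
The RQF is a Brownian motion on $\Sph$, with generator $\frac12\Delta$. For $t>0$ the law $\rho_t$ of $X_t$ has a smooth density, which is the unique classical solution of
\begin{equation}\label{eq:heat}
\partial_t\rho_t=\tfrac12\Delta\rho_t,\qquad \rho_t\to\law(X_0)\ \text{ weakly as }t\downarrow0.
\end{equation}
Moreover $\rho_t\to\bar\rho$ as $t\to\infty$, and $\bar\rho$ is the only invariant probability measure.
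\end{theorem}

\begin{proof}
By \eqref{eq:cov}, the vector $V_t=G_tX_0$ satisfies, in It\^o form,
\[
\rmd V_t=-\rmd Q_t\,V_t+\tfrac{n+1}2V_t\,\rmd t,\qquad
\rmd[V^i,V^k]_t=\big(|V_t|^2\delta_{ik}+V_t^iV_t^k\big)\rmd t.
\]
Take $f\in C^\infty(\Sph)$ and put $F(v)=f(v/|v|)$. The drift of $f(X_t)=F(V_t)$ is
\[
\tfrac12|v|^2\Delta_{\bbR^n}F(v)+\tfrac12v^T\nabla^2F(v)\,v+\tfrac{n+1}2\,v^T\nabla F(v)\qquad\text{at }v=V_t.
\]
The last two terms vanish, since $F$ is constant along rays. The first equals $\frac12\Delta f(X_t)$, by the polar form of the Laplacian. Hence $X_t$ is a Brownian motion.

The other claims are standard properties of that process. If $\Delta f=-\lambda f$, then $\int f\,\rmd\rho_t=e^{-\lambda t/2}\int f\,\rmd\rho_0$, and the same holds for every classical solution of \eqref{eq:heat}. Such $f$ span a dense subspace of $C(\Sph)$, so $\rho_t$ is the smooth solution $e^{t\Delta/2}\rho_0$ and there is no other. Since $\lambda>0$ unless $f$ is constant, $\bar\rho$ is invariant and is the limit of $\rho_t$ for every $\rho_0$.
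\end{proof}

\subsection{Random attractors}

Given $x,y\in\Sph$, we write
\[
X_t=\varphi(t,\omega,x),\qquad Y_t=\varphi(t,\omega,y),\qquad D_t=\dist(X_t,Y_t).
\]

\begin{theorem}[Two poles]\label{th:two}
For all $x,y\in\Sph$, the angle $D_t$ converges almost surely to a limit $D_\infty\in\{0,\pi\}$, and $\bbP(D_\infty=\pi)=\dist(x,y)/\pi$. There is an $\calF_{-\infty}^0$-measurable map $a:\Omega\to\Sph$ such that, almost surely,
\[
\mu_\omega=\tfrac12\delta_{a(\omega)}+\tfrac12\delta_{-a(\omega)}.
\]
\end{theorem}

Since $\dist(X_t,-Y_t)=\pi-D_t$, this contains the last two statements of Theorem~\ref{th:main}. The proof rests on the following lemma.

\begin{lemma}[The angle is a martingale]\label{lem:mart}
The process $D_t$ is a martingale in the filtration of $(B_t)_{t\ge0}$.
\end{lemma}

\begin{proof}
If $U$ is any nonzero random vector whose law is invariant under orthogonal maps, then
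\begin{equation}\label{eq:crofton}
\dist(x,y)=\pi\,\bbP\big(\ip Ux\ip Uy<0\big).
\end{equation}
Indeed, the projection of $U$ onto a plane containing $x$ and $y$ has a uniform direction, and the event says that it falls into one of two opposite sectors of angle $\dist(x,y)$.

Now take $U$ uniform on $\Sph$ and independent of $B$. By Lemma \ref{lem:lin}, the vector $G_t^TU$ is nonzero and its law is also invariant, because $RG_t^TU=(RG_tR^T)^T(RU)$. Applying \eqref{eq:crofton} first to $U$, conditionally on $B$, and then to $G_t^TU$, we get
\[
\bbE D_t=\pi\,\bbP\big(\ip U{G_tx}\ip U{G_ty}<0\big)
=\pi\,\bbP\big(\ip{G_t^TU}x\ip{G_t^TU}y<0\big)=D_0.
\]
This holds for all $x$, $y$ and $t$, so the Markov property of $(X_t,Y_t)$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:two}]
\emph{Step 1: the limit of the angle.}
If $y=\pm x$, then $Y_t=\pm X_t$ for all $t$ and there is nothing to prove. Otherwise $X_t$ and $Y_t$ stay linearly independent, by Lemma~\ref{lem:lin}. The bounded continuous martingale $D_t$ has an almost sure limit $D_\infty$, which we locate using the quadratic variation.

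The product rule for $Z_t=\ip{X_t}{Y_t}=\cos D_t$ gives
\[
\rmd Z_t=\tr(K_t\,\partial Q_t),\qquad K=Z(XX^T+YY^T)-XY^T-YX^T.
\]
The symmetric matrix $K$ sends $X$ to $-(1-Z^2)Y$, sends $Y$ to $-(1-Z^2)X$, and vanishes on $\{X,Y\}^\perp$. Thus $\tr K^2=2\sin^4D$. The Stratonovich correction has finite variation, so \eqref{eq:cov} gives $\rmd[Z]_t=2\tr K_t^2\,\rmd t=4\sin^4D_t\,\rmd t$. On the other hand $\rmd[Z]_t=\sin^2D_t\,\rmd[D]_t$, whence
\begin{equation}\label{eq:qv}
\rmd[D]_t=4\sin^2D_t\,\rmd t.
\end{equation}
It follows that
\[
4\,\bbE\int_0^\infty\sin^2D_t\,\rmd t=\bbE(D_\infty-D_0)^2\le\pi^2,
\]
which forces $\sin D_\infty=0$ almost surely. Finally, $\pi\,\bbP(D_\infty=\pi)=\bbE D_\infty=D_0$.

\emph{Step 2: the sample measure.}
Let $g(x,y)=1-\ip xy^2$, so that $g(X_t,Y_t)=\sin^2D_t$. By \eqref{eq:sample}, shift invariance of $\bbP$, Step 1 and bounded convergence,
\[
\bbE\iint g\,\rmd\mu_\omega\,\rmd\mu_\omega
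=\lim_{t\to\infty}\iint\bbE\,g\big(\varphi(t,\omega,x),\varphi(t,\omega,y)\big)\,\bar\rho(\rmd x)\,\bar\rho(\rmd y)=0.
\]
As $g$ is continuous and nonnegative, almost surely any two points of $\supp\mu_\omega$ are equal or opposite. The flow is odd by Lemma \ref{lem:lin}, so the measures $\mu^t_\omega$ and their limit are symmetric under $x\mapsto-x$. Therefore $\mu_\omega=\frac12\delta_a+\frac12\delta_{-a}$ for some $a$. For an $\calF_{-\infty}^0$-measurable choice, normalize the first nonzero column of $\int xx^T\mu_\omega(\rmd x)=aa^T$.
\end{proof}

This completes the proof of Theorem \ref{th:main}. In the language of attractors it reads as follows.

\begin{corollary}[Minimal attractor]
The set $A(\omega)=\{a(\omega),-a(\omega)\}$ is a forward point attractor, and every weak point attractor contains it almost surely.
\end{corollary}

\begin{proof}
By \eqref{eq:inv}, $A(\theta_t\omega)=\{\pm\varphi(t,\omega,a(\omega))\}$. Since $a$ is independent of $(B_t)_{t\ge0}$, Theorem~\ref{th:two} applies with $y=a(\omega)$ and gives forward attraction. If $\tilde A$ is a weak point attractor, then as in Step 2,
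\[
\bbE\int\dist(x,\tilde A(\omega))\,\mu_\omega(\rmd x)
=\lim_{t\to\infty}\int\bbE\dist\big(\varphi(t,\omega,x),\tilde A(\theta_t\omega)\big)\,\bar\rho(\rmd x)=0,
\]
so $\pm a(\omega)\in\tilde A(\omega)$ almost surely.
\end{proof}

\section{Discussion and Future Work}\label{sec:disc}

The two propositions below are not needed for Theorem \ref{th:main}. They show what else can be read off its proof.

\subsection{Rate of synchronization}

\begin{proposition}[Exact rate]
If $y\ne\pm x$, then in every dimension, almost surely,
\[
\lim_{t\to\infty}\frac1t\log\min\big(\dist(X_t,Y_t),\dist(X_t,-Y_t)\big)=-2.
\]
\end{proposition}

\begin{proof}
By It\^o's formula and \eqref{eq:qv}, $\rmd\log\sin D_t=\cot D_t\,\rmd D_t-2\,\rmd t$. The first term integrates to a continuous martingale with quadratic variation at most $4t$, and such a martingale is $o(t)$ almost surely. It remains to note that $\sin D\le\min(D,\pi-D)\le\frac\pi2\sin D$.
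\end{proof}

This agrees with the exponent $-1$ found for the circle in \cite[Section 5.1]{ES26}. The noise in that computation is $\frac12(B_t+B_t^T)$, which slows time by a factor of two.

\subsection{Clusters of many tokens}

\begin{proposition}[Law of the clusters]
Start solutions $X^1_t,\dots,X^N_t$ at $x_1,\dots,x_N$, and put $i$ and $j$ in the same cluster when $\dist(X^i_t,X^j_t)\to0$. The resulting partition has the same law as the partition of $x_1,\dots,x_N$ by a uniformly random hyperplane through the origin.
\end{proposition}

\begin{proof}
Let $U$ be uniform and independent of $B$, and partition the indices according to $\sgn\ip U{X^i_t}=\sgn\ip{G_t^TU}{x_i}$. By the proof of Lemma \ref{lem:mart}, the law of this partition does not depend on $t$. By \eqref{eq:crofton}, it disagrees with the cluster partition on a pair $i,j$ with probability $\bbE|D_t-D_\infty|/\pi$, where $D_t=\dist(X_t^i,X_t^j)$. This tends to zero.
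\end{proof}

\subsection{Other layers}

Lemma \ref{lem:mart} holds, with the same proof, for products of independent invertible matrices whose laws are invariant under orthogonal conjugation. Angles therefore converge for all such discrete linear layers, with no assumption on moments. Locating the limit needs some non-degeneracy, as the example of orthogonal layers shows. With a bias or a nonlinear activation, hyperplanes through the origin are in general no longer preserved, and the argument does not apply. It would be interesting to find an equally direct explanation of the collapse to a single point that occurs in the presence of a bias \cite{Sha26}.

\end{document}
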